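\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Asymptotically Optimal Rendezvous in the Plane with Different Speeds, Finitely Many Orientations and Markers Held by One Player}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the asymmetric rendezvous game in a normed plane. The players have speeds $1$ and $v\le1$ and meet when they are within distance $r$. Their frames differ by a uniformly random element of a finite group of isometries. In every non-Euclidean plane this includes players with no compass at all. We determine the rendezvous value asymptotically as $r\to0$, for every invariant density of the initial displacement with finite second moment. Any number of markers is allowed, provided that they all belong to one player or can be picked up again. Under the same conditions we determine the best guaranteed time for a large unknown distance. In both problems the pair performs like one searcher with an explicit sweep rate. In the taxicab plane this rate is $1+k+lv$, where the slow player has $k$ markers and the fast player has $l$. In the Euclidean plane the term $1$ is replaced by the largest mean relative speed. For the Euclidean plane with a continuum of orientations we prove only bounds. They show that, without markers, wait-for-mummy is not optimal for any $v>0$.
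\end{abstract}

\section{Introduction}
In this article we take the rendezvous game with different speeds and markers from the line to the plane. The game on the line is due to Alpern and Gal \cite{AG95}. Two unit-speed players start at a known distance $D$, and neither knows where the other lies or which way he faces. They may agree on different strategies. The least expected meeting time is $13D/8$, against $2D$ for the wait-for-mummy strategy, in which one player stays put. Gal \cite{Gal99} showed that waiting throughout is never optimal in the equal-speed game on the line. Unequal speeds are treated in Chapter 17.1 of \cite{AGbook}.

Markers left at the starting points were introduced by Baston and Gal \cite{BG01}. Leone and Alpern \cite{LA18} let the players choose the dropping times. They found that one marker lowers the value on the line to $3D/2$ and that giving a marker to the other player too brings nothing more. Their estimates on a planar grid suggest that further markers do help there, and the planar case is also proposed in \cite{LA16}. Leone and Cohen \cite{LC21} combine one marker with different speeds and study the game on the line by linear programming. In their solutions a sufficiently slow player without a marker begins by resting, and a marker held by the fast player is useless when the speeds are far apart. Their three games (no marker, slow holder, fast holder) are our starting point.

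Much less is known in two dimensions. Following Alpern \cite{A95}, the lack of a common orientation is described by a group of symmetries. Anderson and Fekete \cite{AF01} and Alpern and Baston \cite{AB05} give exact solutions for particular initial placements, such as nearby nodes of a lattice. In distributed computing the emphasis is on feasibility and on orders of magnitude, see \cite{CGKK19} for robots with different speeds and compasses, \cite{GP24} for marks in the grid and \cite{BP26} for movable pebbles in the plane.

The search for an immobile target is classical \cite{Koop,AGbook}. A unit-speed searcher with a small detection radius $r$ sweeps area at rate $2r$, and should sweep the likeliest places first. With a common compass and no marker, rendezvous reduces to this problem, with the sum of the two speeds. Without a common compass, each possible orientation produces a different relative path. All these paths come from the same two trajectories, and it is not clear that they can all avoid sweeping the same ground twice. Each marker adds further paths to be fitted in.

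\section{Our contributions}
We show that all these paths can be fitted together with negligible waste when the relative orientation is uniform in a finite group $G$ of isometries. Let the slow player have speed $v$ and $k$ markers, and the fast player speed $1$ and $l$ markers. Let $B$ be the unit ball of the norm, and put
\begin{align}
\sigma(e)&=\max_{b\in B}\det(e,b),\notag\\
c&=\max_{\|u\|\le1,\ \|w\|\le v}\Big(k\,\sigma(u)+l\,\sigma(w)+\frac1{|G|}\sum_{Q\in G}\sigma(u-Qw)\Big).\label{eq:c}
\end{align}
In the Euclidean plane $\sigma(e)$ is the length of $e$. Suppose that the initial displacement has a $G$-invariant density $p$ with finite second moment. We prove that the rendezvous value is
\[
(1+o(1))\,\frac{K(p)}{2rc}\qquad(r\to0),
\]
where $K(p)$ is the expected area that lies ahead of the target when the plane is searched in order of decreasing density. We also prove that, when the distance $D$ is large and unknown, the best guaranteed time is $|B|D^2/(2rc)$ to leading order.

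These results hold without markers (Theorem \ref{th:none}), and with any number of markers that are dropped once and held by the slow player (Theorem \ref{th:slow}) or by the fast player (Theorem \ref{th:fast}). They also hold when both players have markers and may pick them up again (Theorem \ref{th:both}). We know of no earlier asymptotically exact solution for general densities in the plane without a common orientation, even for equal speeds and no marker.

The formula answers the questions raised on the line. In the Euclidean and taxicab planes, each marker of the slow player adds $1$ to $c$ and each marker of the fast player adds $v$, so no marker is useless. Without markers, waiting is never asymptotically optimal in the Euclidean plane. If $B$ is a regular $4n$-gon and there is no compass, it is asymptotically optimal exactly when $v\le\tan(\pi/4n)$.

The lower bound is the classical area count. The work lies in the upper bound. We first share the plane among the relative paths by solving a system of linear inequalities. We then round this fractional solution to actual trajectories with Kahn's form \cite{Kahn} of the theorem of Frankl, R\"odl and Pippenger \cite{FR85}. The task resembles that of finding one tile for several lattices \cite{Kol97}, although we use no result on that problem. The construction is probabilistic and gives no useful rate of convergence.

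Two cases remain unsolved. For the Euclidean plane with no compass the group is infinite, and we obtain only the bounds of Proposition \ref{prop:circle}. When both players have markers that cannot be picked up, the formula for the guaranteed time can fail (Proposition \ref{prop:fail}), and we do not determine the values.

\section{Problem formulation}\label{sec:form}
The plane carries a norm $\|\cdot\|$ with closed unit ball $B$, and $|E|$ denotes the area of a plane set $E$. We fix a finite group $G$ of linear isometries. A compact group of linear maps of the plane is conjugate to a subgroup of $O(2)$. Hence the group of \emph{all} linear isometries is finite unless $B$ is an ellipse. The function $\sigma$ is a norm, and $\sigma(Qe)=\sigma(e)$ for $Q\in G$.

Player I has speed at most $v>0$ and markers $1,\dots,k$. Player II has speed at most $1$ and markers $k+1,\dots,k+l$. Each uses coordinates whose origin is his starting point. The point $y$ of player I is the point $X+Qy$ of player II. Here $Q$ is uniform in $G$, and $X$ is independent of $Q$, has a $G$-invariant density $p$, and satisfies $\E\|X\|^2<\infty$.

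The rendezvous time $T$ is the first time at which the players are within distance $r$. A player finds a marker of the other when he comes within distance $r$ of it. Our strategies use only the fact that some marker has been found, while our lower bounds allow markers to carry any message. A \emph{contact} is a rendezvous or the finding of a marker.

Until the first contact, the players follow paths $f(t)$ (player I) and $g(t)$ (player II) that are fixed in advance. Marker $j$ is at $m_j(t)$ in its owner's coordinates, and moves with him while it is carried. If markers may be picked up by their owner, this happens finitely often in bounded time. With $z=(g,f,m_1,\dots,m_{k+l})$ we define
\begin{equation}\label{eq:A}
A_{Q,j}z=\begin{cases}g-Qf,&j=0,\\ g-Qm_j,&1\le j\le k,\\ m_j-Qf,&k<j\le k+l.\end{cases}
\end{equation}
We call the curve $A_{Q,j}z(\cdot)$ a \emph{track}. Let $\Gamma_Q(t)$ be the union over $j$ of the tracks up to time $t$. Contact occurs by time $t$ if and only if $X\in\Gamma_Q(t)+rB$.

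The rendezvous value and the guaranteed value for unknown distance are
\[
R(r)=\inf\E T,\qquad W(r)=\inf\ \limsup_{D\to\infty}\ \frac1{D^2}\sup_{\|X\|\le D,\ Q\in G}T,
\]
where the infima are over pairs of pure strategies. Randomization cannot lower $R(r)$. Put
\[
F(a)=\sup_{|E|\le a}\int_Ep,\qquad K(p)=\int_0^\infty(1-F(a))\,da.
\]
The function $F$ is concave and nondecreasing, since it is the integral of the decreasing rearrangement of $p$. Taking balls for $E$ gives $K(p)\le|B|\,\E\|X\|^2$. If $p$ is uniform on a region, $K(p)$ is half its area. Our goal is to prove
\begin{equation}\label{eq:main}
\lim_{r\to0}rR(r)=\frac{K(p)}{2c},\qquad W(r)=\frac{|B|}{2rc}\quad\text{for every }r>0.
\end{equation}

\begin{proposition}\label{prop:lower}
Whether or not markers may be picked up, every strategy pair satisfies
\begin{equation}\label{eq:area}
\frac1{|G|}\sum_{Q\in G}|\Gamma_Q(t)+rB|\le r^2|B|+2rct.
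\end{equation}
Consequently $R(r)\ge(K(p)-r^2|B|)/(2rc)$ and $W(r)\ge|B|/(2rc)$.
\end{proposition}
\begin{proof}
The $r$-neighbourhood of a segment with vector $e$ has area $r^2|B|+2r\sigma(e)$, and it contains the ball around the first endpoint. Adding segments one at a time, and then approximating by inscribed polygons, we see that the $r$-neighbourhood of a Lipschitz arc $x(\cdot)$ has area at most $r^2|B|+2r\int\sigma(x')$. If the arc starts on a set whose neighbourhood is already counted, it adds at most $2r\int\sigma(x')$.

The set $\Gamma_Q(t)$ consists of track $0$ and of one arc for each period that a marker spends on the ground. Each such arc starts on track $0$, and its velocity is $g'$ or $-Qf'$. Hence
\[
|\Gamma_Q(t)+rB|\le r^2|B|+2r\int_0^t\big(\sigma(g'-Qf')+k\sigma(g')+l\sigma(f')\big).
\]
Averaging over $Q$ gives \eqref{eq:area}. By concavity, $\Pr(T\le t)\le F(r^2|B|+2rct)$, and integration gives the bound on $R(r)$. If $T\le t$ for all $Q$ and all $\|X\|\le D$, the left side of \eqref{eq:area} is at least $|B|D^2$. This gives the bound on $W(r)$.
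\end{proof}

For the upper bounds we use markers in one of two ways. In the \emph{fixed} mode $l=0$, and player I puts down his markers once, at the beginning. In the \emph{movable} mode markers may be picked up.

Let $S=(0,1)^2$. We say that \emph{the square can be swept at rate $c_0$} if, for every $\eps>0$ and all small enough $r$, there is a joint routine with the following properties. It lasts at most $(1+\eps)/(2rc_0)$, and it produces a contact for all $Q\in G$ and all $X$ in the closure of $S$. All coordinates of players and markers stay in $[-3,3]$. Both players start and end at their origins. Fixed markers are in place throughout, and movable markers are carried at the start and at the end.

\begin{proposition}\label{prop:sweep}
If the square can be swept at rate $c_0$, then
\[
\limsup_{r\to0}rR(r)\le\frac{K(p)}{2c_0},\qquad W(r)\le\frac{|B|}{2rc_0}.
\]
\end{proposition}
\begin{proof}
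Fix $0<\eps<1$. By scaling, a square of side $\delta$ can be swept in time $(1+\eps)\delta^2/(2rc_0)$ when $r/\delta$ is small enough. Translating the path and the markers of II translates every track by the same vector. So one routine, with one placement of the fixed markers, serves for all squares of a grid of mesh $\delta$. In this proof the constants $C$ and those implied by $O(\cdot)$ depend only on $B,G,v,k,l,c_0$.

\emph{Turning a contact into a rendezvous.} If II finds a marker at time $t$, then $X$ is within $r$ of one of the points $g(t)-Qm_j(t)$, $Q\in G$, $j\le k$. If I finds one, the origin of II is within $r$ of one of the points $f(t)-Q^{-1}m_j(t)$, $Q\in G$, $j>k$. The finder knows these candidate points.

The players react only at \emph{appointments} scheduled in advance. In the first half of an appointment, I waits at his origin, while II visits his candidate points and returns if he has found a marker earlier. In the second half the roles are exchanged. Any contact before an appointment therefore gives a rendezvous by its end. If all positions used so far are within $L$ of their owner's origin, a duration $O(L)$ suffices.

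\emph{Unknown distance.} In round $i\ge1$ the players sweep the grid squares that meet $i\delta B$ and have not been swept, and then hold an appointment. These $O(i)$ squares lie within $O(\delta)$ of the boundary of $i\delta B$. Taking them in order along this boundary, the travel between them and the appointment cost $O(i\delta)$. For $\|X\|\le D$ we obtain
\begin{equation}\label{eq:rounds}
T\le(1+\eps)\frac{|B|(D+C\delta)^2}{2rc_0}+C\,\frac{(D+\delta)^2}{\delta}.
\end{equation}
With $r$ fixed, let $D\to\infty$, then $\delta\to\infty$, then $\eps\to0$. This gives the bound on $W(r)$.

\emph{Expected time.} Let $\Omega=[-L,L]^2$ with $L/\delta$ an integer. The players first sweep the grid squares of $\Omega$ in decreasing order of their probabilities $p_1\ge\dots\ge p_n$, with an appointment after each. Then they play the rounds above. For fixed $L$ and $\delta$, travel and appointments in the first stage take a time bounded independently of $r$. So the event $X\in\Omega$ contributes at most $(1+\eps)\delta^2\sum_i ip_i/(2c_0)$ to $\limsup r\E T$.

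Let $\bar p$ be obtained by averaging $p$ on each grid square, and put $\Delta=\int_\Omega|p-\bar p|$. A set of area $i\delta^2$ has probability at most $p_1+\dots+p_i+\Delta+\Pr(X\notin\Omega)$. Hence $p_{i+1}+\dots+p_n\le1-F(i\delta^2)+\Delta$. Summing over $0\le i<n$ gives
\[
\delta^2\sum_i ip_i\le K(p)+\delta^2+|\Omega|\Delta.
\]
By \eqref{eq:rounds}, the event $X\notin\Omega$ contributes $O(\E[\|X\|^2;X\notin\Omega])$. Let $\delta\to0$, so that $\Delta\to0$, then $L\to\infty$, then $\eps\to0$.
\end{proof}

\section{Reduction to linear inequalities}\label{sec:red}
It remains to sweep the square at rate $c$. We need two lemmas on linear maps. A \emph{weight} is a bounded nonnegative Borel function on $\R^N$ with bounded support. If $A$ is an affine map onto $\R^2$, we write $A_*\rho$ for the density of the image of the measure $\rho(z)\,dz$. Up to a constant factor it is the integral of $\rho$ over the fibres of $A$, so it is bounded.

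In both lemmas, $A_1,\dots,A_n$ are linear maps from $\R^N$ onto $\R^2$ with pairwise distinct kernels, and $\rho$ is a weight with $\int\rho>0$. The \emph{cells} are the squares of a plane grid of mesh $\kappa$. The first lemma imposes a constraint on every image $A_\alpha z$ at once, without loss of mass.

\begin{lemma}\label{lem:decouple}
Given $M$ and $\eta>0$, the following holds for all small enough $\kappa$. Let $\psi_1,\dots,\psi_n:\R^2\to[0,M]$ be jointly measurable random functions with $\E\psi_\alpha(x)=1$ for all $x$. Suppose that the restrictions of $(\psi_1,\dots,\psi_n)$ to different cells are independent. Then, with probability at least $1-\eta$, there is a weight $\tilde\rho$ such that
\[
\tilde\rho\le\rho\prod_\alpha\psi_\alpha\circ A_\alpha,\qquad
A_{\alpha*}\tilde\rho\le\psi_\alpha\,A_{\alpha*}\rho\ \text{ for all }\alpha,\qquad
\int\tilde\rho\ge\int\rho-\eta.
\]
\end{lemma}
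\begin{proof}
We may assume $\int\rho=1$. All limits are as $\kappa\to0$ and are uniform in the law of the $\psi_\alpha$. Put $\rho'=\rho\prod_\beta\psi_\beta\circ A_\beta$ and $U_\alpha(z)=\prod_{\beta\ne\alpha}\psi_\beta(A_\beta z)$. Let $Y_\alpha(x)$ be the mean of $U_\alpha$ on the fibre $A_\alpha^{-1}(x)$, weighted by $\rho$. Then $A_{\alpha*}\rho'=\psi_\alpha Y_\alpha A_{\alpha*}\rho$.

Draw $x$ with density $A_{\alpha*}\rho$. Then draw $z,z'$ independently on its fibre, with density proportional to $\rho$. The $2(n-1)$ points $A_\beta z$, $A_\beta z'$, $\beta\ne\alpha$, are almost surely distinct. Indeed, each of $z,z'$ has density $\rho$ and the maps are distinct, which separates the images of the same point. Also, $A_\beta$ is not constant on a fibre of $A_\alpha$, which separates the images of $z$ from those of $z'$.

So with probability tending to $1$ these points lie in different cells. When they do, $(U_\alpha(z)-1)(U_\alpha(z')-1)$ has mean zero with respect to the $\psi_\beta$. It follows that $\E\int(Y_\alpha-1)^2A_{\alpha*}\rho\to0$, and therefore
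\[
\Delta_\alpha=\int\psi_\alpha|Y_\alpha-1|\,A_{\alpha*}\rho\to0\quad\text{in probability.}
\]
The integral $\int\psi_1A_{1*}\rho$ has mean $1$. Its variance tends to $0$, because two independent points with density $A_{1*}\rho$ rarely share a cell. It differs from $\int\rho'$ by at most $\Delta_1$, so $\int\rho'\to1$ in probability. Finally put $\tilde\rho=\rho'\prod_\alpha\min(1,1/(Y_\alpha\circ A_\alpha))$. This satisfies the first two inequalities, and $\int\rho'-\int\tilde\rho\le\sum_\alpha\Delta_\alpha$.
\end{proof}

The second lemma rests on the following result.

\medskip\noindent\textbf{Kahn's theorem} (\cite{Kahn}, Theorem 1.2). \emph{For every $n$ and $\eta>0$ there is $\delta>0$ with the following property. Give nonnegative values to the edges of a finite hypergraph whose edges have at most $n$ vertices. Suppose that the edges through any vertex have total value at most $1$, and that the edges through any two distinct vertices have total value less than $\delta$. Then the hypergraph has a matching whose size is at least $1-\eta$ times the total value of all edges.}

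\begin{lemma}\label{lem:pack}
Write $z=(z',z'')$, where $z''$ may be empty, and suppose that each $A_\alpha$ is onto as a function of $z'$ alone. Let $\theta_\alpha>0$ satisfy $\theta_\alpha A_{\alpha*}\rho\le1$. For every $\eps>0$ there are $d,C>0$ with the following property. Let $0<a\le1/2$, and let $P_\alpha$ be closed parallelograms centred at $0$, of area $a\theta_\alpha$ and diameter at most $d$. Then there is a finite set $Z\subset\{\rho>0\}$ such that:
\begin{itemize}
\item $Z$ has at least $(\int\rho-\eps)/a$ points;
\item for each $\alpha$, the tiles $A_\alpha z+P_\alpha$, $z\in Z$, are pairwise disjoint;
\item $z''$ takes at most $C\log(1/a)$ values on $Z$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a small $\eta>0$, put $M=(2(1+\eta)/\eta)^2$, and take $\kappa$ from Lemma \ref{lem:decouple}. Implied constants may depend on $\eta$ but not on $a$, $d$ or the $P_\alpha$.

Let $\Lambda_\alpha$ be the lattice spanned by the sides of $(1+\eta)P_\alpha$. Independently for each $\alpha$ and each cell, choose a uniform shift $\omega$ modulo $\Lambda_\alpha$. The \emph{sites} of type $\alpha$ in this cell are its intersections with the sets $\omega+\lambda+\frac\eta2P_\alpha$, $\lambda\in\Lambda_\alpha$. Let $\psi_\alpha$ be $M$ on these sites and $0$ elsewhere. Then $\E\psi_\alpha(x)=1$. Fix a realization for which Lemma \ref{lem:decouple} provides $\tilde\rho$.

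Set $\tilde\rho(z)=0$ whenever some $A_\alpha z$ is within $2d$ of a cell boundary. As $\tilde\rho\le M^n\rho$, this loses mass at most $\eta$ when $d$ is small. Every $z$ with $\tilde\rho(z)>0$ now determines one site of each type, the one containing $A_\alpha z$. Its tile lies in the cell, and also in $\omega+\lambda+(1+\frac\eta2)P_\alpha$. So different sites of the same type give disjoint tiles.

Take the sites as vertices and these $n$-tuples of sites as edges. Give an edge the value $a^{-1}\int\tilde\rho$, where the integral is over the points that determine it. The total value is at least $(\int\rho-2\eta)/a$. The value through a site of type $\alpha$ is at most
\[
a^{-1}\cdot M\theta_\alpha^{-1}\cdot(\eta/2)^2a\theta_\alpha=(1+\eta)^2.
\]
Two sites of the same type share no edge. For $\alpha\ne\beta$ the kernels differ, so $A_\alpha$ together with one of the coordinates of $A_\beta$ maps onto $\R^3$. The image of $\tilde\rho$ under this map has bounded density. Hence the value through two sites is $O(a^{-1}\cdot a\cdot d)=O(d)$.

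Next we restrict $z''$. Consider the values through one or two sites, and the total value multiplied by $a$. There are $O(a^{-2})$ such quantities. Each is the mean, over $z''$ in a fixed box, of a nonnegative function that is $O(1)$. This is because a site has area $O(a)$ and $A_\alpha$ is onto in $z'$. By Hoeffding's inequality and a union bound, some sample of $O(d^{-2}\log(1/a))$ points $z''$ reproduces all these means to within $d$. Redefine the edge values by averaging over this sample, and discard the edges of value zero.

Divide all values by $(1+\eta)^2+d$. For small $d$, Kahn's theorem gives a matching of size at least
\[
\frac{1-\eta}{(1+\eta)^2+d}\cdot\frac{\int\rho-2\eta-d}{a},
\]
which is large enough when $\eta$ and $d$ are small. For each edge of the matching, put in $Z$ one point that determines it and has $z''$ in the sample.
\end{proof}

We return to the game. In the movable mode the configuration $z$ consists of $g$, $f$ and all marker positions. In the fixed mode $z=(g,f)$, and the marker positions in \eqref{eq:A} are constants.

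Fix $(u,w)$ attaining the maximum in \eqref{eq:c}. For $\gamma\in G$, let $V_\gamma$ be the velocity of the configuration when II moves with velocity $u$, I moves with velocity $\gamma w$, and the markers lie still. The velocity $e_{\gamma,Q,j}$ of track $(Q,j)$ is then $u-Q\gamma w$, $u$ or $-Q\gamma w$, in the three cases of \eqref{eq:A}. Put
\begin{equation}\label{eq:theta}
\theta_{\gamma,Q,j}=\frac{\sigma(e_{\gamma,Q,j})}{c\,|G|},\qquad\text{so that}\qquad\sum_{\gamma,j}\theta_{\gamma,Q,j}=1\quad\text{for every }Q.
\end{equation}
This is the share of the square that track $(Q,j)$ will sweep while the velocity is $\pm V_\gamma$. From now on, triples with $\theta_{\gamma,Q,j}=0$ are ignored.

An \emph{$\eta$-allocation} is a family of weights $\rho_\gamma$, $\gamma\in G$, on the configurations, together with marker positions in the fixed mode. All coordinates must lie in $[-2,2]$, and we require:
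\begin{itemize}
\item[(A1)] $\int\rho_\gamma\ge1-\eta$ for every $\gamma$;
\item[(A2)] $\theta_{\gamma,Q,j}\,(A_{Q,j})_*\rho_\gamma\le1$ for all $\gamma,Q,j$;
\item[(A3)] for each $Q$, the compact sets $A_{Q,j}(\operatorname{supp}\rho_\gamma)$, indexed by $(\gamma,j)$, are pairwise disjoint and contained in $S$.
\end{itemize}
Once the regions in (A3) are chosen, this is a system of linear inequalities. It does not involve $r$.

\begin{proposition}\label{prop:round}
If an $\eta$-allocation exists for every $\eta>0$, then the square can be swept at rate $c$, and \eqref{eq:main} holds.
\end{proposition}
\begin{proof}
Fix $0<\eps<1/2$, put $\eta=\eps^4$ and $r'=(1-\eps)r$, and take an $\eta$-allocation. We fix a small $h>0$ and let $r\to0$.

\emph{Tiles.} For $e=e_{\gamma,Q,j}$ choose $b\in B$ with $\det(e,b)=\sigma(e)$, and put
\[
P_{\gamma,Q,j}=\{xe+yb:\ |x|\le h/2,\ |y|\le r'\}.
\]
Its area is $a\theta_{\gamma,Q,j}$, where $a=2hr'c|G|$. For each $\gamma$ we apply Lemma \ref{lem:pack} to $\rho_\gamma$, with $z'=(g,f)$.

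In the movable mode we use the maps $A_{Q,j}$, and $z''$ lists the marker positions. The kernels are distinct, because the kernel of $A_{Q,j}$ determines which two variables occur in \eqref{eq:A}, and then determines $Q$. In the fixed mode we use the maps $g-Qf$ and the single map $g$. This suffices, since all marker tracks are translates of $g$ and have the same parallelogram.

For small $h$ and $r$ we obtain sets $Z_\gamma$, which we trim to exactly $n_0=\lceil(1-2\eta)/a\rceil\le1/a$ points each. Fix $Q$. The tiles $A_{Q,j}z+P_{\gamma,Q,j}$, $z\in Z_\gamma$, are disjoint for each $(\gamma,j)$. If $h$ and $r$ are small, (A3) makes tiles with different $(\gamma,j)$ disjoint and puts all tiles in $S$. By \eqref{eq:theta} their total area is $n_0a\ge1-2\eta$.

\emph{Runs.} The run of $z\in Z_\gamma$ is the motion from $z-\frac h2V_\gamma$ to $z+\frac h2V_\gamma$, or its reverse, in time $h$. It respects both speed limits. Every point of a tile of $z$ comes within $r'$ of the corresponding track during the run. The total duration of all runs is $|G|n_0h\le1/(2r'c)$.

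Divide the bounded set of pairs $(g,f)$ into boxes so small that the players can pass between any two points of a box in time $\eps h$. The number of boxes does not depend on $r$. Group the runs by $\gamma$, by the marker positions and by the box containing $(g,f)$. There are $O(\log(1/r))$ groups. Within a group, perform the runs alternately forward and backward, so that each transfer costs at most $\eps h$. Changing groups, including any moving of markers, costs $O(1)$. The whole takes time at most $(1+\eps)/(2r'c)+O(\log(1/r))$.

\emph{The remainder.} For each $Q$, consider the points of the closed square that are farther than $r$ from all tracks of the runs. Choose among them a maximal set with mutual distances greater than $r$. The balls of radius $\eps r$ around the chosen points are disjoint and avoid all tiles. They lie in a set of area at most $2\eta+O(r)\le3\eta$. So there are at most $3\eps^2/(r^2|B|)$ chosen points.

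Any $n$ points of the square lie on a path of length $O(\sqrt n+1)$, as one sees by cutting the square into $\lceil\sqrt n\,\rceil$ strips. Player I now waits at his origin while II visits the chosen points for every $Q$. By maximality this covers all that was missed. It takes time $C\eps/r+O(1)$, where $C$ depends only on $B$ and $G$.

Since $\eps$ is arbitrary, the square can be swept at rate $c$. Propositions \ref{prop:lower} and \ref{prop:sweep} give \eqref{eq:main}.
\end{proof}

\section{Solution of the problem without marker}\label{sec:none}
Let $k=l=0$, so that only $j=0$ occurs. We keep the index $j$ because the construction is used again below. Fix $0<\eta<1/|G|$.

We start from a weight $\rho$ under which $g$ has density $1$ on a closed square of area $1-\eta$ inside $S$, and $f$ is independent of $g$ and uniform in a small disc around $0$. If the disc is small enough, the maps $A_{Q,j}$ send the support of $\rho$ into $S$. Each $(A_{Q,j})_*\rho$ is an average of translates of the density of $g$, so it is at most $1$.

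By \eqref{eq:theta}, for each $Q$ we can choose pairwise disjoint closed arcs $I_{\gamma,Q,j}$ of the circle $\R/\Z$ with
\begin{equation}\label{eq:arcs}
\operatorname{length}(I_{\gamma,Q,j})=(1-\eta)\theta_{\gamma,Q,j}.
\end{equation}
Give each cell an independent uniform label in $\R/\Z$, and let $\tau(x)$ be the label of the cell of $x$. Put
\begin{equation}\label{eq:psi}
\psi_{\gamma,Q,j}(x)=\frac{\mathbf 1[\tau(x)\in I_{\gamma,Q,j}]}{(1-\eta)\theta_{\gamma,Q,j}}.
\end{equation}
For each $\gamma$, apply Lemma \ref{lem:decouple} to $\rho$, the maps $A_{Q,j}$ and these functions, with a common mesh $\kappa$. Since $\eta|G|<1$, one realization of the labels works for all $\gamma$.

Multiply the resulting weights by $1-\eta$. Then set them to zero wherever one of the images of $z$ is within $\delta$ of a cell boundary. For small $\delta$ this last step loses mass at most $\eta$. The choice of $\delta$ depends only on $\rho$, $\kappa$, $\eta$ and the bound on the functions \eqref{eq:psi}.

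The weights $\rho_\gamma$ so obtained have mass at least $1-4\eta$ and satisfy (A2). The set $A_{Q,j}(\operatorname{supp}\rho_\gamma)$ avoids the cell boundaries, and $\tau$ maps it into $I_{\gamma,Q,j}$. This gives (A3). We have built a $4\eta$-allocation, and Proposition \ref{prop:round} yields the following result.

\begin{theorem}\label{th:none}
In the game of Section \ref{sec:form} without markers, \eqref{eq:main} holds with
\[
c=s:=\max_{\|u\|\le1,\ \|w\|\le v}\frac1{|G|}\sum_{Q\in G}\sigma(u-Qw).
\]
\end{theorem}

We evaluate $c$ for two families of norms, where polygons are centred at $0$ and have Euclidean circumradius $1$. The case $n=1$ below is the taxicab plane.

\begin{corollary}\label{cor:values}
Let $0<v\le1$. In both of the following cases the constant \eqref{eq:c} is $c=s+k+lv$.
\begin{itemize}
\item[(a)] The plane is Euclidean and $G$ is finite. Then $s>1$. For the trivial group, for $\{\pm\mathrm{Id}\}$ and for the four quarter turns, $s$ is respectively
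\[
1+v,\qquad\sqrt{1+v^2},\qquad\sqrt{\tfrac12\big(1+v^2+\sqrt{1+v^4}\big)}.
\]
\item[(b)] $B$ is a regular $4n$-gon and $G$ is its full symmetry group. Then $s\ge1$, with equality if and only if $v\le\tan(\pi/4n)$.
\end{itemize}
In both cases, wait-for-mummy is asymptotically optimal in the game without markers if and only if $s=1$.
\end{corollary}
\begin{proof}
In both cases $B$ is invariant under a quarter turn, so $\sigma(e)=\max_{b\in B}e\cdot b$. The expression in \eqref{eq:c} is convex in $u$ and in $w$. It is therefore maximal when $u$ and $w/v$ are extreme points of $B$. There $\sigma(u)=1$ and $\sigma(w)=v$, whence $c=s+k+lv$.

(a) Averaging over the direction of $w$ gives $s\ge\frac1{2\pi}\int_0^{2\pi}|1-ve^{it}|\,dt>1$. The value for the trivial group is clear. If $u$ and $w$ make an angle $t$, then $|u-w|+|u+w|=H(\cos^2t)$, where
\[
H(y)=\Big(2(1+v^2)+2\sqrt{(1+v^2)^2-4v^2y}\Big)^{1/2}.
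\]
This function is decreasing and concave. So $s=H(0)/2$ for $\{\pm\mathrm{Id}\}$. For the quarter turns, $s=\max_t\,(H(\cos^2t)+H(\sin^2t))/4=H(1/2)/2$.

(b) Here $s$ is the mean of $\sigma(u-vb)$ over the vertices $b$, for a fixed vertex $u$. We have $\sigma(e)\ge e\cdot u$, with equality exactly on the cone of half-angle $\pi/4n$ around $u$. The vertices sum to zero. So $s\ge1$, with equality if and only if $u-vB$ lies in this cone. The point $u$ is at Euclidean distance $\sin(\pi/4n)$ from each side of the cone. The normals to these sides point midway between two vertices, and in those directions $vB$ extends to $v\cos(\pi/4n)$. This gives the condition $v\le\tan(\pi/4n)$.

Finally, if I waits, the proof of Proposition \ref{prop:lower} applies with $1$ in place of $c$. Parallel lanes in the direction of an extreme point of $B$ sweep the square at rate $1$.
\end{proof}

We cannot extend Theorem \ref{th:none} to a continuum of orientations. The conclusion about waiting does extend.

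\begin{proposition}\label{prop:circle}
In the Euclidean plane without markers, let $Q$ be uniform in $SO(2)$ or $O(2)$, and let $p$ be rotation invariant with finite second moment. Put $s_-=\sqrt{1+v^2/\pi^2}$ and $s_+=\frac1{2\pi}\int_0^{2\pi}|1-ve^{it}|\,dt$. Then
\[
\frac{K(p)}{2s_+}\le\liminf_{r\to0}rR(r)\le\limsup_{r\to0}rR(r)\le\frac{K(p)}{2s_-}.
\]
In particular, wait-for-mummy is not asymptotically optimal for any $v\in(0,1]$.
\end{proposition}
\begin{proof}
The lower bound is proved as in Proposition \ref{prop:lower}, with an integral over $Q$. For the upper bound, let I run at speed $v$ around a circle centred at his origin, of radius $\varrho=rv^2/(\pi^2s_-)$. Let II move at unit speed along a line at distance $y\le rs_-$ from $X$.

Fix a point of the circle nearest to the line. Player I returns to it at intervals of $2\pi\varrho/v$. At one of these times the separation of the players along the line is at most $\pi\varrho/v=rv/(\pi s_-)$. Their separation across the line is then $\max(y-\varrho,0)\le r/s_-$. The squares of these two bounds add up to $r^2$, so the players meet.

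Thus lanes $2rs_-$ apart, prolonged by $O(r)$ at each end, sweep the square at rate $s_-$ for every $Q$. The proof of Proposition \ref{prop:sweep} applies, and needs no appointments.
\end{proof}

\section{Solution of the problem with markers held by the slow player}\label{sec:slow}
Let $k\ge1$ and $l=0$, and suppose that markers cannot be picked up. The marker tracks $g-Qm_j$ are now translates of one another, so Lemma \ref{lem:decouple} cannot treat them separately. We confine $g$ to a pattern of stripes whose $k$ translates are disjoint for every $Q$. The next lemma provides the stripes and the marker positions.

\begin{lemma}\label{lem:arith}
For every odd $q$ there are integers $\varphi(Q)$, $Q\in G$, coprime to $q$, with the following property. For every $\eps>0$ there are $\xi,m\in\R^2$ such that $\xi\cdot Qm$ is within $\eps$ of $\varphi(Q)/q$ modulo $1$, for all $Q\in G$.
\end{lemma}
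\begin{proof}
Let $H$ be the additive group of matrices generated by $G$. We first find an additive map $\varphi:H\to\Z$ whose values on $G$ are powers of $2$ up to sign. In a suitable complex coordinate, $G$ consists of the maps $y\mapsto\zeta^iy$ and possibly the maps $y\mapsto\zeta^i\bar y$, where $\zeta$ is a primitive $n$th root of unity. So $H$ is $\Z[\zeta]$ or a direct sum of two copies of it, and it suffices to treat $\Z[\zeta]$.

The case $n=1$ is trivial. If $n$ is a power of a prime $d$, the $n$th roots of unity split into disjoint regular $d$-gons. The cyclotomic polynomial is $\sum_{i<d}x^{in/d}$, so all integer relations among the roots are generated by the vanishing sums over these $d$-gons. On each $d$-gon assign the values $1,-1$ if $d=2$. If $d$ is odd, assign $2,-1,-1$ followed by pairs $1,-1$. This defines $\varphi$. For general $n$, the ring $\Z[\zeta]$ is the tensor product of the rings for the prime power factors of $n$, and each root is a product of roots from these factors. We take the tensor product of the corresponding maps.

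Now let $(E_i)$ be a basis of the free abelian group $H$. Since $H$ is countable, we can choose $\xi,m$ with $\xi\cdot Em\ne0$ for every nonzero $E\in H$. The numbers $\xi\cdot E_im$ are then linearly independent over the rationals. By Kronecker's theorem, multiplying $\xi$ by a suitable real number brings each of them as close as we wish to $\varphi(E_i)/q$ modulo $1$. Each $Q\in G$ is an integer combination of the $E_i$, and the lemma follows.
\end{proof}

All marker tracks have the same share $\theta=\sigma(u)/(c|G|)$. If $\theta=0$ they are ignored and Section \ref{sec:none} applies, so assume $\theta>0$. The pair $(u,0)$ is admissible in \eqref{eq:c}, hence $c\ge(k+1)\sigma(u)$. Let $q$ be the odd one of the numbers $k$ and $k+1$. Then
\[
k\le q,\qquad|G|\theta\le1/q.
\]
We can therefore choose disjoint closed arcs $I_\gamma$, $\gamma\in G$, each of length $(1-\eta)\theta$, inside one arc of length $(1-\eta/2)/q$. Take $\xi,m$ from Lemma \ref{lem:arith} with $\eps<\eta/(4kq)$, and put
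\[
I_{\gamma,Q,j}=I_\gamma-j\,\xi\cdot Qm,\qquad1\le j\le k.
\]
For fixed $Q$, the $k$ shifts are within less than $\eta/(4q)$ of multiples of $1/q$ that are distinct modulo $1$. So these arcs are pairwise disjoint. By \eqref{eq:theta}, the rest of the circle has room for disjoint sets $I_{\gamma,Q,0}$ satisfying \eqref{eq:arcs}, each a finite union of closed arcs.

For a small $\lambda>0$, place the markers at $m_j=j\lambda m$. Replace the function $\tau$ of Section \ref{sec:none} by
\[
\tau(x)=\frac{\xi\cdot x}{\lambda}+\text{label of the cell of }x\pmod 1.
\]
It is still uniform at each point and independent between cells. For each $\gamma$, apply Lemma \ref{lem:decouple} to the weight $\rho$ of Section \ref{sec:none}. We use the maps $g-Qf$ with the functions \eqref{eq:psi} for $j=0$, and the single map $g$ with the function $\mathbf 1[\tau\in I_\gamma]/((1-\eta)\theta)$. As before, multiply by $1-\eta$ and remove the points that have an image within $\delta$ of a cell boundary.

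Neither $\kappa$ nor $\delta$ depends on $\lambda$. So, before fixing the labels, we may take $\lambda$ so small that all $\|m_j\|<\delta/2$ and all points $g-Qm_j$ lie in $S$. On the support of $\rho_\gamma$, the point $g-Qm_j$ is then interior to the cell of $g$, and
\[
\tau(g-Qm_j)=\tau(g)-j\,\xi\cdot Qm\in I_{\gamma,Q,j}.
\]
This gives (A3). Condition (A2) for the marker tracks follows from the bound on the density of $g$ by translation, and the rest is unchanged. We again have a $4\eta$-allocation, and Proposition \ref{prop:round} applies.

\begin{theorem}\label{th:slow}
In the game of Section \ref{sec:form}, let player I have any number $k$ of markers that cannot be picked up, and let player II have none. Then \eqref{eq:main} holds. In the planes of Corollary \ref{cor:values}, $c=s+k$.
\end{theorem}

\section{Solution of the problem with markers held by the fast player}
The proof of Theorem \ref{th:slow} never uses $v\le1$. We may therefore exchange the players and rescale time. In the coordinates of I, player II starts at $-Q^{-1}X$ and has orientation $Q^{-1}$. Since $p$ is $G$-invariant, these two are independent, and the starting point has density $p(-x)$. This changes neither $K(p)$ nor the initial distance. The constant \eqref{eq:c} is also unchanged by the exchange, because $\sigma(u-Qw)=\sigma(w-Q^{-1}u)$. We obtain:

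\begin{theorem}\label{th:fast}
In the game of Section \ref{sec:form}, let player II have any number $l$ of markers that cannot be picked up, and let player I have none. Then \eqref{eq:main} holds. In the planes of Corollary \ref{cor:values}, $c=s+lv$.
\end{theorem}

In these planes a marker is thus useful with either holder, and for $v<1$ it is strictly better to give it to the slow player. In both strategies the holder stays near his starting point and the other player travels. So when the fast player holds the markers, it is the slow player who tours the plane.

\section{Solution of the problem with markers held by both players}
Suppose that markers may be picked up. Their positions are then coordinates of $z$, and all the maps $A_{Q,j}$ have distinct kernels. Extend the weight $\rho$ of Section \ref{sec:none} by taking $m_j$ for $j\le k$, and $m_j-g$ for $j>k$, independent and uniform in a small disc around $0$. Each $A_{Q,j}z$ is again the sum of $g$ and a small independent vector. The construction of Section \ref{sec:none} applies word for word, with $j$ ranging from $0$ to $k+l$.

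\begin{theorem}\label{th:both}
In the game of Section \ref{sec:form}, let the players have any numbers $k$ and $l$ of markers, which their owners may pick up and drop again. Then \eqref{eq:main} holds. In the planes of Corollary \ref{cor:values}, $c=s+k+lv$.
\end{theorem}

By Theorems \ref{th:slow} and \ref{th:fast}, the right to pick up markers is worth nothing asymptotically when there is one holder. With two holders it can matter.

\begin{proposition}\label{prop:fail}
In the Euclidean plane with $G=\{\pm\mathrm{Id}\}$, let each player have one marker that cannot be picked up. Then $W(r)>\pi/(2rc)$.
\end{proposition}
\begin{proof}
Here $c=1+v+\sqrt{1+v^2}$. There are six tracks, three for each $Q$. If any one is omitted, half the sum of the speeds of the other five is at most a constant $c'<c$. Indeed, omitting a marker track lowers the bound by $1/2$ or $v/2$, and omitting a track $0$ replaces $\sqrt{1+v^2}$ by $(1+v)/2$.

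Suppose that a strategy pair guarantees $T\le(1+\eps)\pi D^2/(2rc)$ for $\|X\|\le D$ and all large $D$. If $\eps$ is small, both markers are eventually dropped, by Proposition \ref{prop:lower} with fewer markers. Let $\delta$ be a small absolute constant. Put $t=\pi D^2/(2rc)$ and $t'=(1+\eps)(1+\delta)^2t$, and consider the annulus $D<\|x\|\le(1+\delta)D$.

At time $t$ the disc of radius $D/\sqrt{1+\eps}$ is covered for both $Q$. By \eqref{eq:area}, the covered part of the annulus has mean area at most $\eps\pi D^2+\pi r^2$. At time $t'$ the whole annulus is covered.

Cut $[t,t']$ into $O(D)$ intervals of length at most $\delta D$. Suppose that all six tracks come within $r$ of the annulus during one interval. The markers are at fixed positions. So, for large $D$, the vectors $g$, $f$, $g-f$ and $g+f$ all have length $(1+O(\delta))D$ at the start of that interval. This contradicts the parallelogram law. Hence in each interval some track contributes nothing, and the mean area added to the annulus during $[t,t']$ is at most $2rc'(t'-t)+O(D)$. Dividing by $\pi D^2$ and letting $D\to\infty$ gives
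\[
(1+\delta)^2-1\le\eps+\frac{c'}{c}\big((1+\eps)(1+\delta)^2-1\big).
\]
This is false when $\eps$ is below a positive constant that does not depend on the strategies.
\end{proof}

\end{document}
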